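# MPC-Based Quadrotor Position Tracking from Every Attitude without Hybrid Feedback, with Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Wang and Tayebi combine a model predictive outer loop with a hybrid attitude controller so that a quadrotor tracks a trajectory from every initial attitude. This paper determines how much of their guarantee survives without the hybrid mechanism, under their assumptions of linear drag, a reference with thrust margin, and unconstrained torque. We construct a smooth, memoryless attitude feedback under which the position error converges exponentially from every admissible initial condition, robustly to small torque disturbances. The heading error converges to zero from almost every initial condition. On bounded sets of initial conditions, the position error decays uniformly except for at most one relapse, that is, a transient that may occur arbitrarily late. We prove that no continuous controller with body rate at most $\Omega$ avoids a relapse, and that our feedback attains the optimal order $1/\Omega$ for its size in position and velocity. We also give a gradient feedback with at most three relapses. For a diagonal physical inertia matrix and the worst admissible reference, no gradient feedback has fewer.

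## I. Introduction

Most quadrotor tracking controllers have two layers. An outer loop selects a thrust vector, and an inner loop turns the vehicle to produce it [2], [3]. Since continuous time-invariant feedback cannot globally asymptotically stabilize an attitude [4], smooth designs usually come with almost global guarantees. Their exceptional initial conditions matter, because a vehicle held at an inverted equilibrium falls forever.

The known remedies use a discrete decision. Hybrid controllers switch or reset an internal variable [5]–[7]. Continuous quaternion laws such as [8] have two equilibria that both represent the desired attitude, but lifting the measured attitude to a quaternion requires memory and a choice of sign [9]. The controller of [10] selects a modified reference according to the initial state.

For model predictive control (MPC) with bounded thrust, almost global tracking was established in [3]. Yang, Wang and Tayebi [1] covered all initial attitudes by cascading an MPC outer loop with the hybrid controller of [7]. Their simulations favor this controller over its non-hybrid counterpart, in which an auxiliary angle $\theta$ is frozen at zero. However, the attitude error enters their outer loop only through the direction of the thrust axis. The obstruction of [4] concerns the whole attitude, so it does not decide whether position tracking needs jumps.

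We keep the outer loop of [1] and show that smooth memoryless attitude feedback suffices for robust position tracking from every attitude. Our first design makes $\theta$ a function of the attitude error, which moves every undesired equilibrium to a pure heading error. Our second design stores $\theta$ in the yaw rate. To our knowledge, no earlier smooth memoryless attitude law has this guarantee.

Both designs give up uniformity in time. We measure this loss by the number of arbitrarily late transients, or relapses, and determine it exactly.

| Controller class | Least number of relapses | Established in |
|---|---|---|
| Hybrid | 0 | [1] |
| Continuous, with bounded body rate | 1 | Theorems 3 and 4 |
| Gradient inner loop (diagonal physical inertia, worst reference) | 3 | Theorems 3 and 5 |

The first design adapts the trace potential of [12] and the angular warping of [11], [7]. The second uses the proportional-derivative law on the sphere of [13]. Lemma 1 is a quantitative relative of the input-to-state stability results for multistable systems in [14]. The lower bounds use the Borsuk–Ulam theorem, in the spirit of the topological bounds of [4], [15].

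## II. Preliminaries

### A. Notations and Definitions

We write $e_1,e_2,e_3$ for the standard basis of $\mathbb R^3$, $\mathcal S^k$ for the unit sphere in $\mathbb R^{k+1}$, and $|z|_{\mathcal E}$ for the distance from $z$ to a set $\mathcal E$. The matrix $x^\times$ satisfies $x^\times y=x\times y$, and $\psi(P)$ is defined by $\psi(P)^\times=(P-P^\top)/2$. The rotation by $\theta$ about a unit vector $u$ is $\mathcal R(\theta,u)$. For a smooth $U:\mathrm{SO}(3)\to\mathbb R$, the vector $\nabla U$ is defined by $\dot U=\omega^\top\nabla U$ along $\dot R=R\omega^\times$. The letters $C$ and $c$ denote positive constants that may change from line to line.

The set of pure heading errors is the circle
$$\mathcal Y:=\{R\in \mathrm{SO}(3):Re_3=e_3\}.$$
If $\pm Q=\pm(Q_0,Q_1,Q_2,Q_3)$ are the unit quaternions of $R$, then $R\in\mathcal Y$ exactly when $Q_1=Q_2=0$. Likewise, $Re_3=-e_3$ exactly when $Q_0=Q_3=0$.

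**Definition 1.** The *relapse number* of a family of signals on $[0,\infty)$ is the least integer $m\ge0$ with the following property. There is a nonincreasing function $\beta$ tending to zero such that each signal $f$ admits times $t_1,\dots,t_m\geq0$ with
$$\|f(t)\|\le\sum_{j=0}^m\beta(|t-t_j|)\quad\text{for all }t\ge0,\qquad t_0:=0.\tag{1}$$
If there is no such $m$, the relapse number is infinite.

The times may depend on the signal, but $\beta$ may not. Relapse number zero therefore means uniform convergence. The convention $t_0=0$ is kept throughout.

### B. Two Lemmas

**Lemma 1.** Let $\mathcal Z$ be an embedded submanifold of a Euclidean space, and let $L:\mathcal Z\to\mathbb R$ be smooth with compact sublevel sets. Let $\mathcal E$ be a finite set of critical points on which $L$ takes $m+1$ values, all less than $L_0$. Suppose that a vector field $X$ satisfies, for some $c_1,c_2>0$,
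$$dL(z)X(t,z)\le-c_1|z|_{\mathcal E}^2,\qquad \|X(t,z)\|\le c_2|z|_{\mathcal E}\tag{2}$$
on $\mathcal K:=\{L\le L_0\}$. Then there exist $C,c,\bar\delta>0$, depending on $X$ only through $c_1,c_2$, with the following property.

Let $z(\cdot)$ be a locally absolutely continuous curve in $\mathcal Z$ with $L(z(0))<L_0$. Suppose that $\|\dot z-X(t,z)\|\le\delta\le\bar\delta$ almost everywhere while $z\in\mathcal K$. Then $z$ remains in $\mathcal K$. If $z$ is defined on $[0,\infty)$, there are $t_1,\dots,t_m\ge0$ such that
$$|z(t)|_{\mathcal E}\le C\Big(\sum_{j=0}^m e^{-c|t-t_j|}+\delta\Big).\tag{3}$$

*Proof.* See Appendix A. ∎

**Lemma 2.** Let $R(t;R_0)\in\mathrm{SO}(3)$ be jointly continuous, with $R(0;R_0)=R_0$. Let $k\in\{2,3\}$, and fix times $s_1,\dots,s_k\ge0$, linear forms $\ell_1,\dots,\ell_k$ on $\mathbb R^4$, and a great $k$-sphere $\mathcal P\subset\mathcal S^3$. Then there is an $R_0$ with quaternions in $\mathcal P$ such that, for every $i$, $\ell_i$ vanishes on the quaternions of $R(s_i;R_0)$.

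*Proof.* Lift the family to a continuous map $Q(t;\cdot):\mathcal S^3\to\mathcal S^3$ that is the identity at $t=0$. Uniqueness of path lifting makes this map odd. The Borsuk–Ulam theorem states that every continuous odd map $\mathcal S^k\to\mathbb R^k$ has a zero. Apply it to $(\ell_i(Q(s_i;\cdot)))_{i=1}^k$ on $\mathcal P$. ∎

## III. Problem Formulation

We use the model of [1] with an added measurable torque disturbance $w$:
$$\begin{aligned}\dot p&=v,&\dot v&=ge_3-TRe_3-Dv,\\ \dot R&=R\omega^\times,& I_b\dot\omega&=-\omega\times I_b\omega+\tau+w.\end{aligned}\tag{4}$$
Here $D=\mathrm{diag}(d_1,d_2,d_3)\succ0$, $I_b=I_b^\top\succ0$, $T\in[0,T_{\max}]$, and $\tau\in\mathbb R^3$.

**Assumption 1.** The position reference $r$ has bounded derivatives of orders one to four, and the yaw reference has bounded derivatives of orders one and two. Moreover,
$$\sup_t\|D\dot r+\ddot r\|<T_{\max}-g,\qquad g_0:=g-\sup_t e_3^\top(D\dot r+\ddot r)>0.$$

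Let $\tilde p=p-r$, $\tilde v=v-\dot r$ and $x_{out}=(\tilde p,\tilde v,\mu_d,\eta)$. The outer loop of [1] is
$$\dot{\tilde p}=\tilde v,\quad\dot{\tilde v}=-D\tilde v+\mu_d+\zeta,\quad\gamma\dot\mu_d=\alpha\eta-\mu_d,\quad\gamma\dot\eta=\alpha u-\eta,\tag{5}$$
where the thrust, the desired attitude $R_d$ and the coupling $\zeta$ satisfy
$$TR_de_3=ge_3-D\dot r-\ddot r-\mu_d,\qquad\zeta=TR_d(e_3-\tilde Re_3),\qquad\tilde R=R_d^\top R.\tag{6}$$

Sampling (5) with period $h$ and $\zeta=0$ gives a model $x^+=\underline Ax+\underline Bu$ for each axis. At time $kh$, the MPC minimizes $\sum_{i=0}^{N-1}l(x_i,u_i)+V_f(x_N)$ subject to $|u_i|\le\Delta_{k+i}$, and holds the first input. The terminal cost $V_f$ is a positive definite quadratic form, and
$$l(x,u)=\|P_1x\|^2+\Psi(P_2x)+u^2,\qquad\Psi(s)=\int_0^s\sigma.\tag{7}$$
The matrix obtained by stacking $P_1$ and $P_2$ is invertible. The saturation function satisfies $\sigma(0)=0$ and $0<\sigma'\le1$, with $\sigma'(s)$ nonincreasing in $|s|$ on each half-line.

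The outer loop is tuned as in [1], with $\gamma d_i\ne1$ as its change of coordinates requires. An initial condition is *admissible* if the components of the filter states $\mu_d(0),\eta(0)$ lie in $[-\Delta_0,\Delta_0]$. This places no restriction on the physical state. We use two facts from [1].

- **(P1)** [1, Lemmas 2 and 4, Appendix B]. From admissible initial conditions, $0<\epsilon\le T\le T_{\max}$ for a constant $\epsilon$, and $R_d$ is well defined. The signals $\mu_d,\eta,\omega_d,\dot\omega_d$ are uniformly bounded, where $\dot R_d=R_d\omega_d^\times$.
- **(P2)** [1, Appendix E]. For every $x$ there is a $\kappa$ with $|\kappa|\le\inf_k\Delta_k$ and
$$V_f(\underline Ax+\underline B\kappa)-V_f(x)\le-l(x,\kappa).\tag{8}$$

With $\bar\omega=\tilde R^\top\omega_d$ and $\tilde\omega=\omega-\bar\omega$, the attitude error obeys
$$\dot{\tilde R}=\tilde R\tilde\omega^\times,\qquad I_b\dot{\tilde\omega}=\Sigma\tilde\omega-\Upsilon+\tau+w.\tag{9}$$
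Here $\Upsilon=I_b\tilde R^\top\dot\omega_d+\bar\omega\times I_b\bar\omega$, and $\Sigma=(I_b\tilde\omega)^\times+(I_b\bar\omega)^\times-\bar\omega^\times I_b-I_b\bar\omega^\times$ is skew-symmetric.

The *test family* of an inner-loop law consists of the solutions with $w=0$, $x_{out}(0)=0$, $\tilde\omega(0)=0$, and arbitrary $\tilde R(0)$. Under the hybrid law, $x_{out}$ has relapse number zero on this family [1, Theorem 5].

**Problem 1 (Smooth inner loop).** Find a smooth function $\tau(\tilde R,\tilde\omega,\omega_d,\dot\omega_d)$ that makes the zero tracking error locally exponentially stable and drives $x_{out}$ to zero from every admissible initial condition when $w=0$.

**Problem 2 (Limits of continuous control).** Determine the least possible number of relapses and the least possible order of their size.

## IV. Control System Design

### A. Response of the Outer-Loop Subsystem

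The following estimate allows the coupling to be large at arbitrarily late times.

**Lemma 3.** For every $b>0$ there exist $C,c,\bar\zeta>0$ with the following property. If $\|x_{out}(0)\|\le b$ and $\int_0^\infty\max\{\|\zeta\|-\bar\zeta,0\}\,dt\le b$, then the solution of (5) under the MPC satisfies
$$\|x_{out}(t)\|\le Ce^{-ct}\|x_{out}(0)\|+C\int_0^te^{-c(t-s)}\|\zeta(s)\|\,ds.\tag{10}$$

*Proof.* See Appendix B. ∎

### B. Gradient Feedback Design for the Inner-Loop Subsystem

A *gradient feedback* is a law
$$\tau=\Upsilon-k_R\nabla U(\tilde R)-k_\omega\tilde\omega,\qquad k_R,k_\omega>0,\tag{11}$$
with $U$ smooth. The non-hybrid controller of [1] has this form.

Let $A$ be diagonal with distinct positive entries, and let $u_\theta=(e_1+e_2)/\sqrt2$. We choose
$$U(R)=\mathrm{tr}\big(A(I_3-R\,\mathcal R(\vartheta(R),u_\theta))\big),\qquad\vartheta(R)=\pi\big(1-(u_\theta^\top Ru_\theta)^2\big).\tag{12}$$
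With $e_R=\mathcal R(\vartheta,u_\theta)\psi(AR\,\mathcal R(\vartheta,u_\theta))$, its gradient is
$$\nabla U=2e_R-4\pi(u_\theta^\top Ru_\theta)(u_\theta^\top e_R)\,u_\theta\times R^\top u_\theta.$$

**Lemma 4.** The critical points of (12) are the four heading errors $\mathcal R(j\pi/2,e_3)$, $j=0,1,2,3$. They are nondegenerate, they have distinct values, and $I_3$ is the minimizer.

*Proof.* Let $\mathcal T(R)=R\,\mathcal R(\vartheta(R),u_\theta)$. Since $\mathcal T(R)u_\theta=Ru_\theta$, we have $\vartheta\circ\mathcal T=\vartheta$. Thus $\mathcal T$ is a diffeomorphism, with inverse $R\mapsto R\,\mathcal R(-\vartheta(R),u_\theta)$.

The function $\mathrm{tr}(A(I_3-R))$ has exactly four critical points, $I_3$ and $\mathcal R(\pi,e_i)$, all nondegenerate [12]. Their values are $0$ and $2(\mathrm{tr}A-A_{ii})$. The critical points of $U$ are their preimages under $\mathcal T$.

At $I_3$ and $\mathcal R(\pi,e_3)$ we have $\vartheta=0$, so these points are fixed. At the other two we have $\vartheta=\pi$, and the preimages are
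$$\mathcal R(\pi,e_1)\mathcal R(\pi,u_\theta)=\mathcal R(-\tfrac\pi2,e_3),\qquad\mathcal R(\pi,e_2)\mathcal R(\pi,u_\theta)=\mathcal R(\tfrac\pi2,e_3).\qquad∎$$

**Theorem 1.** Consider (9), (11), (12), with any positive gains and with $\omega_d$ as in (P1). For every $b>0$ there exist $C,c,\bar w>0$ such that each solution with $\|\tilde\omega(0)\|\le b$ and $\|w\|_\infty\le\bar w$ is bounded and admits $t_1,t_2,t_3\ge0$ with
$$\|\tilde R(t)e_3-e_3\|\le C\Big(\sum_{j=0}^3e^{-c|t-t_j|}+\|w\|_\infty\Big).\tag{13}$$
For $w=0$, the equilibrium $(I_3,0)$ is locally exponentially stable.

*Proof.* Let $z=(\tilde R,\tilde\omega)$, and let $\mathcal E$ consist of the four critical points at rest. Set
$$L=k_RU+\tfrac12\tilde\omega^\top I_b\tilde\omega+\varepsilon\,\tilde\omega^\top I_b\nabla U.$$
This function has compact sublevel sets, and its differential vanishes on $\mathcal E$. The derivatives of $U$ are bounded, $\Sigma$ is skew-symmetric, and $\|\Sigma\|\le C(1+\|\tilde\omega\|)$. Hence, for $w=0$,
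$$\dot L\le-k_\omega\|\tilde\omega\|^2-\varepsilon k_R\|\nabla U\|^2+C\varepsilon\big(\|\tilde\omega\|^2+\|\tilde\omega\|\|\nabla U\|\big).$$
For small $\varepsilon>0$, Young's inequality gives $\dot L\le-c(\|\tilde\omega\|^2+\|\nabla U\|^2)$. By nondegeneracy, $\dot L\le-c|z|_{\mathcal E}^2$. The second inequality in (2) holds on compact sets because $\omega_d$ is bounded.

Apply Lemma 1 with $m=3$, a sufficiently large $L_0$, and $\delta=\|I_b^{-1}\|\|w\|_\infty$. Lemma 4 gives $\|\tilde Re_3-e_3\|\le|z|_{\mathcal E}$, which proves (13). For small $\varepsilon$, $L$ is comparable to $|z|_{\mathcal E}^2$ near $(I_3,0)$, which gives local exponential stability. ∎

### C. Feedback Design with a Single Relapse

A damped spherical pendulum has only two equilibria. We make a virtual axis $n$ move as such a pendulum, and we let the true thrust axis differ from $n$ by a rotation through $\pi\theta$. When $n$ rests upside down, $\theta$ settles at one, so the true axis is upright. The variable $\theta$ is carried by the yaw rate and needs no controller state.

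Define the following functions of $(\tilde R,\tilde\omega)$:
$$\begin{aligned}q&=\tilde Re_3,& q'&=\tilde R(\tilde\omega\times e_3),\\ \theta&=2(\tilde\omega_3+e_2^\top\tilde Re_1),& S&=\mathcal R(\pi\theta,e_1),\\ n&=Sq,&\xi&=\theta-\tfrac12(1-n_3),\\ \nu&=Sq'-\pi\xi\,e_1\times n,\quad&\chi&=\pi e_1\times\big(\xi(Sq'+\nu)+(\tfrac12\nu_3-\xi)n\big).\end{aligned}\tag{14}$$
Let
$$\begin{aligned}y&=\tilde R^\top S^\top(e_3-2\nu+\chi)-\tilde\omega\times(\tilde\omega\times e_3),\\ F(\tilde R,\tilde\omega)&=e_3\times y-\big(\tfrac12\xi+e_2^\top\tilde R(\tilde\omega\times e_1)\big)e_3.\end{aligned}\tag{15}$$
For a gain $\lambda\ge1$, the torque is the real-analytic function
$$\tau=\Upsilon-\Sigma\tilde\omega+\lambda^2I_bF(\tilde R,\tilde\omega/\lambda).\tag{16}$$

**Theorem 2.** Consider (9), (16).

1. For every $b>0$ there exist $C,c,\bar w>0$, independent of $\lambda$, such that each solution with $\|\tilde\omega(0)\|\le b$ and $\|w\|_\infty\le\bar w$ satisfies $\|\tilde\omega\|\le C\lambda$ and admits $t_1\ge0$ with
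$$\|\tilde R(t)e_3-e_3\|\le C\big(e^{-c\lambda t}+e^{-c\lambda|t-t_1|}+\lambda^{-2}\|w\|_\infty\big).\tag{17}$$
2. For $w=0$, every solution converges to $(\mathcal R(\varphi,e_3),0)$ for some $\varphi\in\{0,\pi/6,5\pi/6,\pi\}$. The equilibrium $(I_3,0)$ is locally exponentially stable and attracts almost every initial condition.

*Proof.* Use the time $\lambda t$ and the angular velocity $\tilde\omega/\lambda$. This reduces the problem to $\lambda=1$ with disturbance $w/\lambda^2$, so we take $\lambda=1$.

*Closed-loop dynamics.* First let $w=0$, so that $\dot{\tilde\omega}=F$. The third component of $F$ gives $\dot\theta=-\xi$, and hence $\dot S=-\pi\xi e_1^\times S$. Since $\dot q=q'$, we obtain successively
$$\dot n=\nu,\qquad\dot\xi=\tfrac12\nu_3-\xi,\qquad\dot\nu=S\ddot q-\chi.$$
Now $\ddot q=\tilde R(\tilde\omega\times(\tilde\omega\times e_3)+F\times e_3)$ and $F\times e_3=y-y_3e_3$. Therefore $\dot\nu=e_3-2\nu-y_3n$. Differentiating the identity $n^\top\nu=0$ gives $y_3=n_3+\|\nu\|^2$. Thus $z=(n,\nu,\theta)\in T\mathcal S^2\times\mathbb R$ obeys
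$$\dot n=\nu,\qquad\dot\nu=e_3-2\nu-(n_3+\|\nu\|^2)n,\qquad\dot\theta=-\theta+\tfrac12(1-n_3).\tag{18}$$

The equilibria of (18) form the set $\mathcal E=\{(e_3,0,0),(-e_3,0,1)\}$. At both of them, $q=\mathcal R(-\pi\theta,e_1)n$ equals $e_3$. Hence $\|q-e_3\|\le(1+\pi)|z|_{\mathcal E}$.

*Item 1.* Let
$$L=2(1-n_3)+\tfrac12\|\nu\|^2-\tfrac12\nu_3+\xi^2.$$
This function has compact sublevel sets and takes the values $0$ and $4$ on $\mathcal E$. Its differential vanishes there, because $\nu_3=\nu^\top(e_3-n_3n)$ is of second order. Along (18),
$$\begin{aligned}\dot L&=-(2-\tfrac12n_3)\|\nu\|^2-\tfrac12(1-n_3^2)-2\xi^2+\xi\nu_3\\&\le-\|\nu\|^2-\tfrac12(1-n_3^2)-\tfrac32\xi^2\le-c|z|_{\mathcal E}^2.\end{aligned}$$
The vector field (18) is smooth and vanishes on $\mathcal E$, so (2) holds on every sublevel set.

By (14), $|\tilde\omega_3|\le1+|\theta|/2$ and $\|\tilde\omega\times e_3\|\le\|\nu\|+\pi|\xi|$. Thus $\tilde\omega$ is bounded while $z$ lies in a sublevel set. Since $z$ is a smooth function of $(\tilde R,\tilde\omega)$, the disturbance changes $\dot z$ there by at most $C\|w\|_\infty$. Lemma 1 with $m=1$ proves item 1.

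*Item 2.* For $w=0$, (3) shows that $z$ converges to a point of $\mathcal E$. Hence $q\to e_3$, $\tilde\omega\times e_3\to0$ and $\theta\to\theta_\infty\in\{0,1\}$. For large $t$, let $\varphi$ be a continuous polar angle of $(\tilde R_{11},\tilde R_{21})$. The definition of $\theta$ gives
$$\dot\varphi=\tilde\omega_3+o(1)=\tfrac12\theta_\infty-\sin\varphi+o(1).$$
Any level at which $\theta_\infty/2-\sin\varphi\neq0$ is eventually crossed in only one direction. Such levels are dense, and both signs occur in every period. Therefore $\varphi$ is bounded and converges, necessarily to a zero of $\theta_\infty/2-\sin\varphi$. This gives the four stated limits.

Near each limit, $(z,\varphi)$ are coordinates in which the linearization is block triangular. The $z$-block has only the eigenvalue $-1$ at $(e_3,0,0)$, and it has the eigenvalues $-1$ and $-1\pm\sqrt2$ at $(-e_3,0,1)$. The remaining eigenvalue is $-\cos\varphi$. Thus $(I_3,0)$ is exponentially stable. The other three equilibria are hyperbolic and unstable, so their stable manifolds have measure zero. ∎

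**Remark 1.** On a compact set, small errors in the measured attitude and angular velocity change a smooth torque by a proportionally small amount. Lemma 1 requires the perturbation bound only on such a set. Estimates (13) and (17) therefore also cover small measurement noise, with $w$ including the resulting torque error.

## V. Stability of the Overall Cascaded System

**Theorem 3.** Let Assumption 1 hold and let $b>0$. There exist $C,c,\bar w>0$ such that the following statements hold for every initial attitude, every admissible initial condition with $\|x_{out}(0)\|,\|\tilde\omega(0)\|\le b$, and every $w$ with $\|w\|_\infty\le\bar w$.

1. Under (11), (12), there are $t_1,t_2,t_3\ge0$ such that
$$\|x_{out}(t)\|\le C\Big(\sum_{j=0}^3e^{-c|t-t_j|}+\|w\|_\infty\Big).\tag{19}$$
2. Under (16), there is a $t_1\ge0$ such that
$$\|x_{out}(t)\|\le Ce^{-ct}\|x_{out}(0)\|+\frac C\lambda\big(e^{-ct}+e^{-c|t-t_1|}\big)+\frac C{\lambda^2}\|w\|_\infty,\tag{20}$$
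with constants independent of $\lambda\ge1$.

For $w=0$, both laws make the zero tracking error locally exponentially stable, and $x_{out}$ converges to zero exponentially from every admissible initial condition.

*Proof.* Property (P1) depends only on the input constraints and the filter, so it holds whatever the inner loop does. Theorems 1 and 2 therefore apply, and $\|\zeta\|\le T_{\max}\|\tilde Re_3-e_3\|$.

The exponential terms in (13) and (17) have integrals bounded independently of the $t_j$ and of $\lambda\ge1$. Apply Lemma 3 with a correspondingly enlarged $b$. Then reduce $\bar w$ until the disturbance term in the bound on $\|\zeta\|$ is at most $\bar\zeta$. This makes (10) valid.

Let $c'$ be the rate in (13) or (17), and decrease the rate in (10) so that $c\le c'/2$. Since $|t-s|\ge|t-t_j|-|s-t_j|$,
$$\int_0^te^{-c(t-s)}e^{-c'\lambda|s-t_j|}ds\le e^{-c|t-t_j|}\int_{\mathbb R}e^{-c'\lambda|s|/2}ds=\frac4{c'\lambda}e^{-c|t-t_j|}.$$
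This proves (20), and the case $\lambda=1$ proves (19).

Since $b$ is arbitrary, convergence for $w=0$ holds from every admissible initial condition. Near $(I_3,0)$, the coupling decays exponentially with an amplitude proportional to the initial inner-loop error. Estimate (10) then gives local exponential stability. ∎

Theorem 3 solves Problem 1.

**Remark 2.** For $w=0$, (20) bounds both $\sup_t\|x_{out}\|$ and $\int_0^\infty\|x_{out}\|\,dt$ by $C(\|x_{out}(0)\|+1/\lambda)$, uniformly over all initial attitudes. The time $t_1$ is not bounded. The vehicle may track almost perfectly for a long time and then flip. The heading error also fails to vanish on a null set of initial conditions, and by [4] no smooth autonomous error dynamics with $(I_3,0)$ stable can remove this exception.

## VI. Lower Bounds

### A. Arbitrary Continuous Controllers

A family of solutions of (4) on $[0,\infty)$, indexed by $R(0)\in\mathrm{SO}(3)$, is called *continuous* if $R(t)$ is jointly continuous in $t$ and $R(0)$. Such families arise from locally Lipschitz feedback that is static, dynamic, time-varying or sampled, provided that the other initial states depend continuously on $R(0)$. No cascade structure is assumed.

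The test families of (11) and (16) are continuous. Indeed, the MPC cost is continuous and strictly convex in the input sequence, which ranges over a compact box, so its minimizer depends continuously on the state.

**Theorem 4.** Let Assumption 1 hold, and consider a continuous family with $\|\omega\|\le\Omega$. Put $a=\pi/(2\Omega)$. For every $t\ge a$, some member satisfies $R(t)e_3=-e_3$ and
$$\max_{|s-t|\le a}\|\tilde v(s)\|\ge\frac{g_0}{d_3}\tanh(d_3a),\qquad\max_{|s-t|\le a}\|\tilde p(s)\|\ge\frac{g_0a^2}{4+2d_3a}.\tag{21}$$
In particular, the relapse number of $\tilde p$ is at least one.

*Proof.* Apply Lemma 2 with $s_1=s_2=t$ and the forms $Q_0,Q_3$. It gives a member with $R(t)e_3=-e_3$. The rate bound implies $e_3^\top R(s)e_3\le0$ for $|s-t|\le a$. Since $T\ge0$, on this interval
$$\dot{\tilde v}_3+d_3\tilde v_3\ge g_0.\tag{22}$$
Integration gives
$$\tilde v_3(t+a)-e^{-2d_3a}\tilde v_3(t-a)\ge g_0(1-e^{-2d_3a})/d_3,$$
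which yields the first bound. Multiplying (22) by $a-|s-t|$ and integrating by parts gives
$$\tilde p_3(t+a)-2\tilde p_3(t)+\tilde p_3(t-a)+d_3\int_{t-a}^{t+a}\mathrm{sgn}(s-t)\,\tilde p_3(s)\,ds\ge g_0a^2,$$
which yields the second. Since $t$ is arbitrarily large, (1) fails for $m=0$. ∎

**Corollary 1.** Under (16), both $\tilde p$ and $x_{out}$ have relapse number exactly one on the test family. Moreover, for all large $\Omega$, the infimum of
$$\limsup_{t\to\infty}\ \sup_{R(0)}\|(\tilde p(t),\tilde v(t))\|$$
over continuous families with $w=0$ and $\|\omega\|\le\Omega$ lies between $c/\Omega$ and $C/\Omega$.

*Proof.* The lower bounds follow from Theorem 4, and (20) gives at most one relapse. On the test family, Theorem 2 and (P1) give $\|\omega\|\le C_1\lambda$ for some $C_1$ independent of $\lambda$. Take $\lambda=\Omega/C_1$ in (20). ∎

### B. Gradient Feedback

No choice of potential or gains lets a gradient feedback match (16).

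**Theorem 5.** Consider the test family of (11), with any smooth $U$ and any positive gains.

1. For every reference satisfying Assumption 1, the relapse number of $x_{out}$ is at least two.
2. Suppose that $I_b=\mathrm{diag}(J_1,J_2,J_3)$ satisfies the physical triangle inequality $|J_1-J_2|<J_3$. Then the relapse number is at least three, either for hovering or for a small horizontal circular reference.

*Proof.* The energy $k_RU+\frac12\tilde\omega^\top I_b\tilde\omega$ is nonincreasing. Together with (P1), this makes $\tilde R,\tilde\omega,\omega_d$ and $\zeta$ bounded and Lipschitz in time, uniformly over the family.

*Step 1: quiet windows.* Suppose that a sequence of solutions and times $s_i\geq1$ satisfies $x_{out}(s_i+\cdot)\to0$ uniformly on $[-1,1]$. By the Arzelà–Ascoli theorem, a subsequence of the shifted signals $(\tilde R,\tilde\omega,\omega_d,\zeta)$ converges uniformly. Integrating the second equation of (5) shows that the limit of $\zeta$ is zero. Since $T\ge\epsilon$, the limit is a solution of (9), (11) with $\tilde R\in\mathcal Y$ throughout. We call it a *quiet limit*.

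If $U$ has a critical point outside $\mathcal Y$, the solution starting there keeps that attitude error. It has no quiet limit, so $x_{out}\not\to0$ and the relapse number is infinite. We may therefore assume that all critical points lie in $\mathcal Y$. Then $U$ is nonconstant and attains both of its extreme values only on $\mathcal Y$.

*Step 2: a quiet limit through any heading.* Let $k\in\{2,3\}$, and suppose that the relapse number is at most $k-1$. Fix a great $k$-sphere $\mathcal P$ and a point $\bar R\in\mathcal Y$ with quaternion $\bar Q$. The form
$$\ell_{\bar R}(Q)=\bar Q_3Q_0-\bar Q_0Q_3$$
vanishes at exactly one attitude of $\mathcal Y$, namely $\bar R$.

For each integer $i\ge1$, Lemma 2 applied to $\tilde R$ gives a solution starting in $\mathcal P$ on which $\ell_{\bar R}$ vanishes at the times $2i,4i,\dots,2ki$. The $k$ open intervals of radius $i$ around these times are disjoint and exclude zero. One of them therefore contains none of the times $t_j$ in (1). Within distance one of its center, $\|x_{out}\|\le k\beta(i-1)$. Letting $i\to\infty$, we obtain a quiet limit with $\tilde R(0)=\bar R$.

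*Step 3: item 1.* Suppose that the relapse number is at most one. Let $\bar R$ maximize $U$, let $R_-$ minimize it, and take $\mathcal P=\mathcal S^3\cap\ker\ell_{R_-}$. This sphere represents no maximizer, so the maximum of $U$ over its attitudes is strictly below $U(\bar R)$. The solutions start with $\tilde\omega=0$, so $U$ stays below that maximum along them. This contradicts Step 2.

*Step 4: item 2.* A quiet limit has $\tilde\omega=\tilde\omega_3e_3$. For diagonal $I_b$, the first two components of its torque equation read
$$\tilde\omega_3\begin{pmatrix}(J_2-J_1-J_3)\,\bar\omega_2\\(J_2-J_1+J_3)\,\bar\omega_1\end{pmatrix}=k_R\begin{pmatrix}e_1^\top\nabla U\\e_2^\top\nabla U\end{pmatrix}.\tag{23}$$
Both inertia coefficients are nonzero. On $\mathcal Y$, the norm of $(\bar\omega_1,\bar\omega_2)$ equals $\|\omega_d\times e_3\|$, which is the speed of $R_de_3$. On quiet windows $\mu_d$ and $\dot\mu_d$ tend to zero, so this speed approaches that of the direction of $G:=ge_3-D\dot r-\ddot r$.

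Suppose first that $e_3\times\nabla U(\bar R)\ne0$ for some $\bar R\in\mathcal Y$. Choose a constant reference. The left side of (23) then vanishes, so no quiet limit passes through $\bar R$.

Otherwise, the right side of (23) vanishes on all of $\mathcal Y$. Choose $r=r_0(\cos t,\sin t,0)^\top$, with $r_0>0$ small enough for Assumption 1. The vector $\dot G=Dr+\dot r$ is horizontal, and it is nonzero because $r^\top\dot G>0$. Since $e_3^\top G=g$ and $G$ is periodic, the direction of $G$ moves at a speed bounded away from zero. Equation (23) then forces $\tilde\omega\equiv0$, so every quiet limit rests at a critical point. But $U$ is nonconstant on $\mathcal Y$, so some $\bar R\in\mathcal Y$ is not critical, and no quiet limit passes through it.

In either case, Step 2 with $k=3$ shows that the relapse number is at least three. ∎

Corollary 1 solves Problem 2 for continuous controllers. Under the inertia condition of Theorem 5, the potential (12) attains the least worst-case relapse number among gradient feedbacks.

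## VII. An Exact Example

We report no simulations, but the inverted attitude used in the comparison of [1] can be examined exactly. Take $A=\mathrm{diag}(2,4,6)$ and $\tilde R(0)=\mathcal R(\pi,e_1)$ as there, with $\tilde\omega(0)=0$ and $w=0$.

Under the non-hybrid law of [1], the attitude error stays constant. The thrust points downward, (22) holds for all time, and the position error is unbounded for any gains.

At the same state, (12) gives $\nabla U=6e_3$, and (15) gives $e_3^\top F=1/2$. Both new laws leave this state immediately, and Theorem 3 shows that the position error converges. The inertia $\mathrm{diag}(0.0159,0.0150,0.0297)$ used in [1] satisfies the condition of Theorem 5.

## VIII. Conclusions

In the MPC cascade of [1], robust position tracking from every attitude does not require a hybrid inner loop. A smooth memoryless law achieves it with one relapse. Among continuous controllers with bounded body rate, this number and the order of the relapse's size are optimal. For position tracking, the jumps in [1] are therefore needed to obtain a uniform settling time. The best constant in Corollary 1, the effect of torque limits, and whether a gradient feedback can have only two relapses in hover remain open.

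## Appendix

### A. Proof of Lemma 1

Write $\rho=|z|_{\mathcal E}$, and let $H$ be the distance from $L(z)$ to the finite set $L(\mathcal E)$. Taylor's theorem and compactness give $\|dL\|\le C\rho$ and $H\le C\rho^2$ on $\mathcal K$. By (2) and Young's inequality, there are $c,C_0>0$ such that
$$\dot L\le-\tfrac12c_1\rho^2+C\delta^2\le-2c(H-C_0\delta^2).\tag{24}$$

Choose $\bar\delta$ so small that the last expression is negative near the level $L_0$ and near each of the $m$ midpoints between consecutive values in $L(\mathcal E)$. Then $L$ never reaches $L_0$, and it meets each midpoint at most once. Let $t_1,\dots,t_m$ be the meeting times, with $t_j=0$ for a midpoint that is never met.

These times divide $[0,\infty)$ into intervals with endpoints $t'<t''\le\infty$. On each interval, one value $L_*\in L(\mathcal E)$ is nearest to $L$. The bounded function $f=L-L_*$ satisfies $|f|=H$, so (24) gives both
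$$\dot f\le-2c(f-C_0\delta^2)\quad\text{and}\quad\dot f\le2c(f+C_0\delta^2).$$
Integrating the first inequality from $t'$ to $t$, and the second from $t$ to $t''$, yields
$$-Ce^{-2c(t''-t)}-C_0\delta^2\le f(t)\le Ce^{-2c(t-t')}+C_0\delta^2.$$
The exponential on the left is zero when $t''=\infty$. Hence $H(t)\le CE(t)^2$, where $E(t):=\sum_{j=0}^me^{-c|t-t_j|}+\delta$.

If $[t,t+1]$ contains some $t_j$, then $E(t)\ge e^{-c}$, and (3) follows from the compactness of $\mathcal K$. Otherwise, (24) gives
$$\tfrac12c_1\int_t^{t+1}\rho^2\,ds\le H(t)+H(t+1)+C\delta^2\le CE(t)^2.$$
Thus $\rho(s)\le CE(t)$ for some $s\in[t,t+1]$. Since $|\dot\rho|\le c_2\rho+\delta$ almost everywhere, Gronwall's inequality gives $\rho(t)\le e^{c_2}(\rho(s)+\delta)\le CE(t)$. ∎

### B. Proof of Lemma 3

It suffices to treat one axis. Let $J(x,\mathbf u)$ be the MPC cost, and let $W_k(x)$ be the square root of its minimum at step $k$.

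Since $0<\sigma'\le1$, we have $\sigma^2\le2\Psi$, so $\sqrt\Psi$ is Lipschitz. Thus $\sqrt J$ is the Euclidean norm of a vector whose entries are Lipschitz in $x$, uniformly in $\mathbf u$. The feasible set does not depend on $x$. Therefore $W_k$ is Lipschitz uniformly in $k$, and $W_k(0)=0$.

Moreover, $J\ge V_f(x_N)+\|\mathbf u\|^2$. Because $\underline A$ is invertible, $x$ is a linear function of $(x_N,\mathbf u)$. If $u_0^*$ is the first optimal input, it follows that
$$c(\|x\|+|u_0^*|)\le W_k(x)\le C\|x\|.\tag{25}$$

Shifting the optimal sequence and appending the input from (8) gives
$$W_{k+1}(\underline Ax+\underline Bu_0^*)^2\le W_k(x)^2-l(x,0).$$
Put $y_k=W_k(x(kh))$ and $\zeta_k=\int_{kh}^{(k+1)h}\|\zeta\|\,dt$. The coupling changes the next sampled state by at most $C\zeta_k$. Hence, for a constant $C_1$ independent of $b$,
$$y_0\le C_1b,\qquad y_{k+1}\le\sqrt{y_k^2-l(x(kh),0)}+C_1\zeta_k.$$

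Set $b'=2C_1b+1$. The assumptions on $\sigma'$ imply that $l(x,0)$ dominates a positive multiple of $\|x\|^2$ on each bounded set. By (25), there is therefore a $\varrho\in(0,1)$ such that $y_{k+1}\le\varrho y_k+C_1\zeta_k$ whenever $y_k\le b'$. Choose $\bar\zeta=(1-\varrho)/(C_1h)$. Induction gives
$$y_k\le\varrho^ky_0+C_1\sum_{i<k}\varrho^{k-1-i}\zeta_i\le2C_1b+\frac{C_1h\bar\zeta}{1-\varrho}=b'.\tag{26}$$

For $t\in[kh,(k+1)h]$, variation of constants and (25) give $\|x(t)\|\le C\big(y_k+\int_{kh}^t\|\zeta\|\,ds\big)$. Combining this with the first inequality in (26) and $y_0\le C\|x(0)\|$ proves (10). ∎
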